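# Polyharmonic Smoothing Splines and the Spatial Distribution of the Wiener Error on Rectangular Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The polyharmonic smoothing spline is the best linear estimator of a fractional Brownian field at every point of space, given noisy samples on a Cartesian grid. We ask where this estimate is worst, and whether one should sample there next. We consider rectangular grids in any dimension, white noise, and all spectra that are scale mixtures of isotropic Gaussians, which include the fractal and Matérn models. We prove that the minimum mean square error is a constant minus a power series with positive coefficients in the variables $\cos^2\pi x_i$. It therefore increases strictly along every axis, from the samples to the cell centers. This also gives the best constant in the uniform error bound for polyharmonic smoothing splines. Next, for Gaussian fields in nonzero Gaussian noise, we show that the diagonal half-pixel shift is the only offset of a second exposure that maximizes the information rate. Among the half-pixel shifts, it also minimizes the spatially averaged error. It follows that, in two or more dimensions, shifting every second layer of a rectangular grid by half a step strictly lowers the averaged error, for every spectrum in the class and every noise level.

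**Index Terms**—Fractional Brownian field, kriging variance, polyharmonic smoothing splines, sampling lattices, theta functions.

## I. INTRODUCTION

Rotating, magnifying or registering an image requires its values between the pixels. Tirosh, Van De Ville and Unser [1] showed how to estimate these values for fractal-like images. For a fractional Brownian field sampled on $\mathbb Z^d$ in white noise, the best linear estimator is Duchon's smoothing spline [2], and it can be computed by digital filtering. The link between splines and estimation goes back to kriging [3] and has since been developed much further [4], [5].

This estimator is optimal at every point, but it is not equally accurate at every point. Two questions follow:

1) How is the error distributed within a cell of the grid?
2) Should a second exposure be placed where the error of the first is largest?

The expected answer to the first question is that the error peaks at the cell center. Soil surveys have long been designed on this premise [6], but we know of no general proof. The premise is not a consequence of symmetry, and it can fail for a spectrum that is a nonincreasing function of frequency (Section V). The difficulty is that infinitely many samples contribute, with weights of both signs, and that an isotropic power law is not separable.

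Fourier formulas for the error are well known [7], [8]. Michaeli and Eldar [9] extended them to several shifted exposures and used them to analyze periodic artifacts. The analytical comparisons of lattices that we know concern limiting regimes or special spectra. Künsch, Agrell and Hamprecht [8] found the best lattices as the sampling rate tends to zero or infinity. Flat bandlimited spectra are treated in [10], and asymptotic constants for piecewise-linear approximation in [11].

The closest exact results concern sums of Gaussians over a shifted lattice. For a rectangular lattice, such a sum is smallest at the cell center [12], [13, Prop. 1.3], and it is absolutely monotone in the variables $\cos 2\pi x_i$ [14, Prop. 10]. Baxter [15] used Gaussian mixtures and theta functions to locate the extrema of the symbol of a radial interpolation matrix. We borrow this reduction to Gaussians. However, all these quantities are linear in the kernel, so that a result for one Gaussian passes directly to mixtures. The Wiener error is nonlinear in the spectrum and couples Gaussians of different widths.

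We control this coupling and obtain three results for Gaussian scale mixtures on rectangular grids, none of them asymptotic. The first is an expansion of the error with coefficients of one sign, which locates its maximum and yields a sharp deterministic bound (Theorem 1 and Corollary 1). The second is that the diagonal half-pixel shift is the most informative of all offsets between two noisy exposures of a Gaussian field (Theorem 2). The third orders the half-pixel shifts by their averaged error, and implies that a rectangular grid is never the best lattice of its density when $d\ge2$ (Theorem 3 and Corollary 2).

Section II introduces the model and the positivity property on which the first two theorems rest. Section III treats one exposure and Section IV treats two. Section V gives examples. Two technical proofs are placed in the appendices.

## II. MATHEMATICAL PRELIMINARIES

### A. Notation

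- The Fourier transform is $\hat f(\boldsymbol\omega)=\int f(\boldsymbol x)e^{-j\langle\boldsymbol\omega,\boldsymbol x\rangle}d\boldsymbol x$. The operator $\partial_*^s$ has frequency response $\|\boldsymbol\omega\|^s$, and $\mathbf W_2^s=\{f\in\mathbf L_2:\partial_*^sf\in\mathbf L_2\}$.
- We write $\mathbb T=[-\pi,\pi]^d$ and $\mathbb T_+=(0,\pi)^d$. The unit vectors are $\boldsymbol e_i$, and the cell center is $\boldsymbol h=(1/2,\dots,1/2)$.
- For $\boldsymbol m\in\mathbb N^d$, with $\mathbb N=\{0,1,\dots\}$, we set $c^{\boldsymbol m}(\boldsymbol x)=\prod_{i=1}^d(\cos^2\pi x_i)^{m_i}$.

### B. Signal Model

*Definition 1:* A spectrum $S$ is *admissible* if

$$S(\boldsymbol\omega)=\int_0^\infty e^{-tQ(\boldsymbol\omega)}\,d\mu(t),\qquad Q(\boldsymbol\omega)=\sum_{i=1}^d\kappa_i\omega_i^2\tag{1}$$

where $\kappa_i>0$ and $\mu$ is a nonzero positive measure on $(0,\infty)$, and if, for some $L\in\mathbb N$,

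$$\int_{\mathbb R^d}\min(1,\|\boldsymbol\omega\|^{2L})\,S(\boldsymbol\omega)\,d\boldsymbol\omega<\infty.\tag{2}$$

The class is invariant under rescaling of the axes. Results on $\mathbb Z^d$ therefore apply to all rectangular grids.

The main example is $S=\|\boldsymbol\omega\|^{-2s}$ with $s>d/2$, for which $d\mu=t^{s-1}dt/\Gamma(s)$. The Matérn and Gaussian spectra are also admissible. By Schoenberg's theorem [16], so is the spectrum of any nonzero continuous isotropic covariance that vanishes at infinity and is valid in all dimensions.

We say that a real zero-mean field $f$ has spectrum $S$ if

$$E\Big\{\Big|\sum_l b_lf(\boldsymbol x_l)\Big|^2\Big\}=\frac1{(2\pi)^d}\int_{\mathbb R^d}\Big|\sum_lb_le^{j\langle\boldsymbol\omega,\boldsymbol x_l\rangle}\Big|^2S(\boldsymbol\omega)\,d\boldsymbol\omega\tag{3}$$

for every finite combination for which the integral converges. As usual for intrinsic random functions [3], only these combinations are allowed as estimation errors. A fractional Brownian field with Hurst exponent $H\in(0,1)$ has $S=\|\boldsymbol\omega\|^{-2H-d}$ after normalization. For this field, the convention says that the weights of an estimator sum to one, which is the constraint imposed in [1].

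### C. Estimation Error

The data are $g[\boldsymbol k]=f(\boldsymbol k)+n[\boldsymbol k]$, $\boldsymbol k\in\mathbb Z^d$, where $n$ is white noise of variance $\sigma^2\ge0$, independent of $f$. The estimator $\sum_{\boldsymbol k}a[\boldsymbol k]g[\boldsymbol k]$ of $f(\boldsymbol x)$ has mean square error

$$\frac1{(2\pi)^d}\int_{\mathbb R^d}\big|e^{j\langle\boldsymbol\omega,\boldsymbol x\rangle}-P(\boldsymbol\omega)\big|^2S(\boldsymbol\omega)\,d\boldsymbol\omega+\sigma^2\|a\|_{\ell_2}^2\tag{4}$$

where $P(\boldsymbol\omega)=\sum_{\boldsymbol k}a[\boldsymbol k]e^{j\langle\boldsymbol\omega,\boldsymbol k\rangle}$. The minimum mean square error (MMSE) $\epsilon^2(\boldsymbol x)$ is the infimum of (4) over finitely supported weights. Define

$$A(\boldsymbol\omega)=\sum_{\boldsymbol k}S(\boldsymbol\omega+2\pi\boldsymbol k),\qquad B(\boldsymbol\omega)=\sum_{\boldsymbol k}S(\boldsymbol\omega+2\pi\boldsymbol k)^2\tag{5}$$

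and

$$Z(\boldsymbol\omega,\boldsymbol x)=\sum_{\boldsymbol k}S(\boldsymbol\omega+2\pi\boldsymbol k)\,e^{j2\pi\langle\boldsymbol k,\boldsymbol x\rangle}.$$

By (2), these sums converge absolutely for almost every $\boldsymbol\omega$. The next formula is standard [7]–[9]. We include a proof that covers the singularity at the origin.

*Proposition 1:* Let $S\ge0$ be even and satisfy (2), with $A>0$ almost everywhere. Then $\epsilon^2$ is bounded, and

$$\epsilon^2(\boldsymbol x)=\frac1{(2\pi)^d}\int_{\mathbb T}\left[A-\frac{|Z(\boldsymbol\omega,\boldsymbol x)|^2}{A+\sigma^2}\right]d\boldsymbol\omega.\tag{6}$$

This value of (4) is attained by the $\ell_2$ weights $a[\boldsymbol k]=\varphi_\lambda(\boldsymbol x-\boldsymbol k)$ with $\lambda=\sigma^2$, where $\hat\varphi_\lambda=S/(A+\lambda)$.

*Proof:* Let $P_{\boldsymbol x}=e^{j\langle\boldsymbol\omega,\boldsymbol x\rangle}Z/(A+\sigma^2)$. This function is periodic and bounded by one, and its Fourier coefficients are the stated weights. Periodizing (4) and completing the square gives

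$$\frac1{(2\pi)^d}\int_{\mathbb T}\left[(A+\sigma^2)|P-P_{\boldsymbol x}|^2+\Big(A-\frac{|Z|^2}{A+\sigma^2}\Big)\right]d\boldsymbol\omega\tag{7}$$

where both terms are nonnegative.

Lagrange interpolation provides finitely many weights that reproduce at $\boldsymbol x$ all polynomials of degree less than $L$. Their transform $P_0$ satisfies $|e^{j\langle\boldsymbol\omega,\boldsymbol x\rangle}-P_0|\le\text{Const}\cdot\min(1,\|\boldsymbol\omega\|^L)$, uniformly for $\boldsymbol x\in[0,1]^d$. By (2) and periodicity, $\epsilon^2$ is bounded.

Now let $D=(\sum_i\sin^2(\omega_i/2))^L$. The measure $D^2(A+\sigma^2)d\boldsymbol\omega$ is finite on $\mathbb T$, and $(P_{\boldsymbol x}-P_0)/D$ is square integrable with respect to it. We can therefore approximate this function in mean square by trigonometric polynomials $U$. The choice $P=P_0+DU$ makes the first term of (7) arbitrarily small. Since $S$ is even, replacing the weights by their real parts does not increase (4). ∎

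For $S=\|\boldsymbol\omega\|^{-2s}$, the filter $\hat\varphi_\lambda$ is that of [1, eq. (29)]. Thus $\sum_{\boldsymbol k}g[\boldsymbol k]\varphi_\lambda(\boldsymbol x-\boldsymbol k)$ is the polyharmonic smoothing spline of order $2s$ with parameter $\lambda$.

### D. Aliased Gaussians

For one Gaussian in one dimension, $Z$ reduces to

$$\theta_t(\omega,x)=\sum_{k\in\mathbb Z}e^{-t(\omega+2\pi k)^2}z^k,\qquad z=e^{j2\pi x}.$$

Jacobi's triple product identity states that, for $0<y<1$ and $w\neq0$,

$$\sum_{k\in\mathbb Z}y^{k^2}w^k=\prod_{n\ge1}(1-y^{2n})(1+y^{2n-1}w^{-1})(1+y^{2n-1}w).$$

Taking $y=e^{-4\pi^2t}$ and $w=e^{-4\pi t\omega}z$, we obtain

$$\theta_t(\omega,x)=K_t(\omega)\,(1+r_1z^{-1})(1+r_2z)(1+r_3z^{-1})(1+r_4z)\cdots\tag{8}$$

where $K_t(\omega)>0$ and

$$r_{2n-1}=e^{-4\pi t((2n-1)\pi-\omega)},\qquad r_{2n}=e^{-4\pi t((2n-1)\pi+\omega)}.\tag{9}$$

For $0<\omega<\pi$, these numbers are summable and satisfy $1>r_1>r_2>\dots>0$.

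At $\omega=0$ the factors of (8) form conjugate pairs, which gives the absolute monotonicity recorded in [14]. At other frequencies $\theta_t$ is complex, and its phase depends on $t$. The following property, proved in Appendix I, replaces the pairing.

*Proposition 2:* Let $t,u>0$ and $0<\omega<\pi$. There are summable coefficients $b_m(t,u,\omega)>0$ such that, for all real $x$,

$$\operatorname{Re}\big\{\theta_t(\omega,x)\overline{\theta_u(\omega,x)}\big\}=\sum_{m\ge0}b_m(t,u,\omega)\cos^{2m}\pi x.\tag{10}$$

## III. SPATIAL DISTRIBUTION OF THE ERROR

### A. Stochastic Formulation

*Theorem 1:* Let $S$ be admissible and $\sigma\ge0$. There are summable coefficients $\gamma_{\boldsymbol m}>0$ such that

$$\epsilon^2(\boldsymbol x)=\epsilon^2(\boldsymbol h)-\sum_{\boldsymbol m\in\mathbb N^d\setminus\{\boldsymbol 0\}}\gamma_{\boldsymbol m}\prod_{i=1}^d\cos^{2m_i}\pi x_i.\tag{11}$$

Consequently, $\epsilon^2$ is strictly increasing in each coordinate on $[0,1/2]^d$. It is minimal exactly on $\mathbb Z^d$ and maximal exactly on $\boldsymbol h+\mathbb Z^d$.

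*Proof:* Fix $\boldsymbol\omega\in\mathbb T_+$ with $A(\boldsymbol\omega)<\infty$. By (1),

$$Z(\boldsymbol\omega,\boldsymbol x)=\int\prod_{i=1}^d\theta_{\kappa_it}(\omega_i,x_i)\,d\mu(t)$$

with absolute convergence. Hence

$$|Z(\boldsymbol\omega,\boldsymbol x)|^2=\iint\prod_{i=1}^d\theta_{\kappa_it}(\omega_i,x_i)\overline{\theta_{\kappa_iu}(\omega_i,x_i)}\,d\mu(t)d\mu(u).$$

The factors are complex, so Proposition 2 does not yet apply. Let $R(\boldsymbol\omega,\boldsymbol x)$ be the average of $|Z|^2$ over the $2^d$ frequencies $(\pm\omega_1,\dots,\pm\omega_d)$. Since $\theta_t(-\omega,x)=\overline{\theta_t(\omega,x)}$, a change of the $i$th sign conjugates the $i$th factor only. Therefore

$$R(\boldsymbol\omega,\boldsymbol x)=\iint\prod_{i=1}^d\operatorname{Re}\big\{\theta_{\kappa_it}(\omega_i,x_i)\overline{\theta_{\kappa_iu}(\omega_i,x_i)}\big\}\,d\mu(t)d\mu(u).$$

Proposition 2 and Tonelli's theorem now give

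$$R(\boldsymbol\omega,\boldsymbol x)=\sum_{\boldsymbol m\in\mathbb N^d}R_{\boldsymbol m}(\boldsymbol\omega)\,c^{\boldsymbol m}(\boldsymbol x),\qquad R_{\boldsymbol m}(\boldsymbol\omega)>0.\tag{12}$$

Setting $\boldsymbol x=\boldsymbol 0$ shows that $\sum_{\boldsymbol m}R_{\boldsymbol m}=A^2$.

The functions $A$ and $w=1/(A+\sigma^2)$ are even in each coordinate. We can thus fold (6) onto $\mathbb T_+$:

$$\epsilon^2(\boldsymbol x)=\frac1{\pi^d}\int_{\mathbb T_+}\Big[(A-wA^2)+w\sum_{\boldsymbol m\ne\boldsymbol 0}R_{\boldsymbol m}\big(1-c^{\boldsymbol m}(\boldsymbol x)\big)\Big]d\boldsymbol\omega.$$

All terms are nonnegative and may be integrated separately. This yields

$$\epsilon^2(\boldsymbol x)=\epsilon^2(\boldsymbol 0)+\sum_{\boldsymbol m\ne\boldsymbol 0}\gamma_{\boldsymbol m}\big(1-c^{\boldsymbol m}(\boldsymbol x)\big),\qquad\gamma_{\boldsymbol m}=\frac1{\pi^d}\int_{\mathbb T_+}wR_{\boldsymbol m}\,d\boldsymbol\omega>0.\tag{13}$$

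At $\boldsymbol x=\boldsymbol h$, we find $\sum\gamma_{\boldsymbol m}=\epsilon^2(\boldsymbol h)-\epsilon^2(\boldsymbol 0)<\infty$, which proves (11).

Each term of (13) is nondecreasing in $x_i\in[0,1/2]$. The term $\boldsymbol m=\boldsymbol e_i$ equals $\gamma_{\boldsymbol e_i}\sin^2\pi x_i$ and is strictly increasing. Finally, $\epsilon^2$ is even and 1-periodic in each coordinate. ∎

*Remark 1:* In practice $\lambda$ is estimated from the data. The theorem remains true for the error (4) of the filter $\varphi_\lambda$ whenever $\lambda\ge\sigma^2/2$. For this filter, the first term of (7) is at most $(\lambda-\sigma^2)^2/A$, and $A\ge S(\pi,\dots,\pi)>0$ on $\mathbb T$, so the error is finite. The whole integrand of (7) is $A-w|Z|^2$ with

$$w=\frac{A+2\lambda-\sigma^2}{(A+\lambda)^2}>0$$

and the proof applies with this $w$.

### B. A Sharp Deterministic Bound

The kriging variance is also the squared power function of radial basis function interpolation [17]. Locating its maximum therefore determines the best constant in the uniform error bound.

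*Corollary 1:* Let $s>d/2$ and $\lambda>0$. For $f\in\mathbf W_2^s$ and $n\in\ell_2$, let $\tilde f$ be the smoothing spline of order $2s$ and parameter $\lambda$ fitted to $f(\boldsymbol k)+n[\boldsymbol k]$, $\boldsymbol k\in\mathbb Z^d$. The smallest constant $C$ such that

$$\|f-\tilde f\|_{\mathbf L_\infty}^2\le C\left(\|\partial_*^sf\|_{\mathbf L_2}^2+\lambda^{-1}\|n\|_{\ell_2}^2\right)$$

for all $f$ and $n$ is

$$C=\frac1{(2\pi)^d}\int_{\mathbb T}\frac{4A_{\rm e}A_{\rm o}+\lambda(A_{\rm e}+A_{\rm o})}{A_{\rm e}+A_{\rm o}+\lambda}\,d\boldsymbol\omega.\tag{14}$$

Here $A_{\rm e}$ and $A_{\rm o}$ are the sums of $\|\boldsymbol\omega+2\pi\boldsymbol k\|^{-2s}$ over the $\boldsymbol k$ with $k_1+\dots+k_d$ even and odd, respectively. The same holds for interpolation of exact data ($\lambda=0$, $n=0$), with the noise term omitted.

*Proof:* Take $S=\|\boldsymbol\omega\|^{-2s}$ and $\sigma^2=\lambda$. Since $s>d/2$, the Cauchy–Schwarz inequality shows that $\hat f$ is integrable and that its periodization is in $\mathbf L_2(\mathbb T)$. Parseval's identity then gives

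$$f(\boldsymbol x)-\tilde f(\boldsymbol x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\hat f\,\big(e^{j\langle\boldsymbol\omega,\boldsymbol x\rangle}-P_{\boldsymbol x}\big)d\boldsymbol\omega-\sum_{\boldsymbol k}\varphi_\lambda(\boldsymbol x-\boldsymbol k)n[\boldsymbol k].$$

This is a linear functional of the pair $(\partial_*^sf,\,n/\sqrt\lambda)$, and such pairs are dense in $\mathbf L_2\times\ell_2$. Its squared norm is (4) with $P=P_{\boldsymbol x}$, which is $\epsilon^2(\boldsymbol x)$. When $\lambda=0$, the second component is absent.

By Theorem 1, $C=\sup\epsilon^2=\epsilon^2(\boldsymbol h)$. Substituting $Z(\boldsymbol\omega,\boldsymbol h)=A_{\rm e}-A_{\rm o}$ in (6) gives (14). ∎

## IV. PLACEMENT OF A SECOND EXPOSURE

We now sample $f$ on both $\mathbb Z^d$ and $\boldsymbol\tau+\mathbb Z^d$, with independent white noises of variance $\sigma^2$. Theorem 1 suggests the choice $\boldsymbol\tau=\boldsymbol h$. It does not establish optimality, because it ignores the redundancy among the new samples.

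### B.1 Information Rate

The two sampled signals have a $2\times2$ spectral matrix with diagonal entries $A$ and off-diagonal entries of modulus $|Z(\boldsymbol\omega,\boldsymbol\tau)|$. For a Gaussian field in Gaussian noise with $\sigma>0$, the information rate per cell is

$$I(\boldsymbol\tau)=\frac1{2(2\pi)^d}\int_{\mathbb T}\log\frac{(A+\sigma^2)^2-|Z(\boldsymbol\omega,\boldsymbol\tau)|^2}{\sigma^4}\,d\boldsymbol\omega.\tag{15}$$

This is the usual expression for stationary signals [18], and we adopt it as the definition for intrinsic ones.

*Theorem 2:* Let $S$ be admissible and $\sigma>0$. Then $I(\boldsymbol\tau)\le I(\boldsymbol h)<\infty$ for all $\boldsymbol\tau\in\mathbb R^d$, with equality if and only if $\boldsymbol\tau\in\boldsymbol h+\mathbb Z^d$.

*Proof:* The integrand of (15) lies between $0$ and $2\log(1+A/\sigma^2)$. With $D$ as in Proposition 1, we have $\log(A+\sigma^2)\le D^2(A+\sigma^2)-2\log D$, which is integrable on $\mathbb T$. Thus $I$ is finite.

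We fold (15) onto $\mathbb T_+$ and use the concavity of the logarithm:

$$I(\boldsymbol\tau)\le\frac1{2\pi^d}\int_{\mathbb T_+}\log\frac{(A+\sigma^2)^2-R(\boldsymbol\omega,\boldsymbol\tau)}{\sigma^4}\,d\boldsymbol\omega.\tag{16}$$

Since $\theta_t(\omega,1/2)$ is real, $Z(\boldsymbol\omega,\boldsymbol h)$ is even in each $\omega_i$. Hence (16) is an equality for $\boldsymbol\tau\in\boldsymbol h+\mathbb Z^d$. For any other $\boldsymbol\tau$, some $\cos^2\pi\tau_i$ is positive, and (12) gives

$$R(\boldsymbol\omega,\boldsymbol\tau)>R_{\boldsymbol 0}(\boldsymbol\omega)=R(\boldsymbol\omega,\boldsymbol h)$$

for almost every $\boldsymbol\omega\in\mathbb T_+$. ∎

### B.2 Averaged Mean Square Error

For a nonempty set $J\subseteq\{1,\dots,d\}$, consider the half-pixel shift $\boldsymbol\tau_J=\frac12\sum_{i\in J}\boldsymbol e_i$. The two exposures then form a lattice $\Lambda_J=\mathbb Z^d\cup(\boldsymbol\tau_J+\mathbb Z^d)$ of density two. Let $\mathcal E(J)$ be the spatial average of the MMSE for this lattice.

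Averaging (6) over $\boldsymbol x$ replaces $|Z|^2$ by $B$. Proposition 1 does not use the structure (1), so it extends to any lattice by a linear change of variables. The sums then run over the reciprocal lattice, the integral runs over one of its cells, and $\sigma^2$ is divided by the density.

The reciprocal lattice of $\Lambda_J$ consists of the points $2\pi\boldsymbol k$ with $\sum_{i\in J}k_i$ even. For any $i\in J$, the set $\mathbb T\cup(\mathbb T+2\pi\boldsymbol e_i)$ is a cell. With $v=\sigma^2/2$, we obtain

$$\mathcal E(J)=\frac1{(2\pi)^d}\int_{\mathbb T}(A-G_J)\,d\boldsymbol\omega<\infty,\qquad G_J=\frac{B^J_{\rm e}}{A^J_{\rm e}+v}+\frac{B^J_{\rm o}}{A^J_{\rm o}+v}.\tag{17}$$

The indices e and o restrict the sums (5) to the $\boldsymbol k$ for which $\sum_{i\in J}k_i$ is even or odd.

To compare $J$ with $J\cup\{l\}$, where $l\notin J$, we split the sums further. For $\alpha,\beta\in\{0,1\}$, let $A_{\alpha\beta}$ and $B_{\alpha\beta}$ be the sums (5) restricted to

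$$\mathcal K_{\alpha\beta}=\Big\{\boldsymbol k\in\mathbb Z^d:\ k_l\equiv\alpha,\ \ \sum_{i\in J}k_i\equiv\beta\pmod 2\Big\}.$$

The ratio $V_{\alpha\beta}=B_{\alpha\beta}/A_{\alpha\beta}^2$ measures how strongly the power of a class is concentrated on a single alias. The next result, proved in Appendix II, says that the class with more power is also the more concentrated.

*Proposition 3:* Let $S$ be admissible, and let $\boldsymbol\omega\in\mathbb T_+$ satisfy $A(\boldsymbol\omega)<\infty$. Then, for $\alpha=0,1$,

$$A_{\alpha0}>A_{\alpha1}>0\qquad\text{and}\qquad V_{\alpha0}\ge V_{\alpha1}>0.$$

*Theorem 3:* Let $S$ be admissible and $\sigma\ge0$. If $\emptyset\ne J\subsetneq J'\subseteq\{1,\dots,d\}$, then $\mathcal E(J')<\mathcal E(J)$. In particular, $\boldsymbol h$ is strictly the best of the $2^d-1$ half-pixel shifts.

*Proof:* It suffices to treat $J'=J\cup\{l\}$. The functions $G_J$ and $G_{J'}$ are even in each coordinate. By (17), we need only show that $G_{J'}>G_J$ almost everywhere on $\mathbb T_+$. We have

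$$G_J=\frac{B_{00}+B_{10}}{A_{00}+A_{10}+v}+\frac{B_{01}+B_{11}}{A_{01}+A_{11}+v},\qquad G_{J'}=\frac{B_{00}+B_{11}}{A_{00}+A_{11}+v}+\frac{B_{01}+B_{10}}{A_{01}+A_{10}+v}.$$

For $y>0$, define the positive and strictly increasing functions

$$\psi_\alpha(y)=\frac{y}{y+A_{\alpha0}+v}\cdot\frac{y}{y+A_{\alpha1}+v}.$$

Collecting the coefficient of each $B_{\alpha\beta}$, we find

$$\begin{aligned}G_{J'}-G_J={}&(A_{10}-A_{11})\big[V_{00}\psi_1(A_{00})-V_{01}\psi_1(A_{01})\big]\\&+(A_{00}-A_{01})\big[V_{10}\psi_0(A_{10})-V_{11}\psi_0(A_{11})\big].\end{aligned}$$

By Proposition 3, all four factors are strictly positive. ∎

The theorem also applies to the layout of a single sensor.

*Corollary 2:* Let $d\ge2$, let $S$ be admissible, and let $\sigma\ge0$. In the grid $T_1\mathbb Z\times\dots\times T_d\mathbb Z$, translate the layers $x_1=kT_1$ with $k$ odd by $T_2\boldsymbol e_2/2$. The resulting lattice has the same density and a strictly smaller averaged MMSE.

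*Proof:* Rescale the axes so that the grid becomes $\frac12\mathbb Z\times\mathbb Z^{d-1}=\Lambda_{\{1\}}$. The spectrum remains admissible, and the new lattice becomes $\Lambda_{\{1,2\}}$. Theorem 3 applies. ∎

## V. EXAMPLES

*1) Brownian motion:* Let $d=1$, $S=\omega^{-2}$ and $\sigma=0$. The spline is piecewise linear, and on $[0,1]$

$$\epsilon^2(x)=x(1-x)=\frac14-\frac{\arcsin^2(\cos\pi x)}{\pi^2}=\frac14-\sum_{m\ge1}\frac{4^m}{2\pi^2m^2\binom{2m}{m}}\cos^{2m}\pi x.$$

In this case (11) is the classical series for the squared arcsine.

*2) A nonincreasing spectrum is not enough:* Let $d=1$, and let $S$ be the indicator function of $[-3\pi,3\pi]$. Then $A=3$ and $Z=1+2\cos2\pi x$ for $|\omega|<\pi$, so that

$$\epsilon^2(x)=3-\frac{(1+2\cos2\pi x)^2}{3+\sigma^2}.$$

The error is largest at $x=1/3$ and $x=2/3$. The cell center is a local minimum.

*3) Some condition on $\lambda$ is needed:* Linear interpolation ($\lambda=0$) of noisy Brownian samples has the error $\sigma^2+(1-2\sigma^2)x(1-x)$ on $[0,1]$. For $\sigma^2>1/2$, the cell center is the most accurate point. Remark 1 therefore does not extend to all $\lambda\geq0$.

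## VI. CONCLUSION

For Gaussian scale mixtures sampled on a rectangular grid in white noise, the Wiener error rises strictly from the samples to the cell centers. The worst-case error of a polyharmonic smoothing spline is consequently given by the single integral (14). The cell centers are also the best sites for a second exposure. This holds among all shifts for the Gaussian information rate, and among half-pixel shifts for the averaged error.

We have not proved that $\boldsymbol h$ minimizes the averaged error among all shifts. Corollary 2 excludes rectangular grids but does not identify the best lattice. It would also be natural to seek an analogue of Theorem 1 for the hexagonal lattice, where the minimum of a single periodized Gaussian was located by Baernstein [19]. Our proof uses independent reflections of the coordinates and does not cover that case.

## APPENDIX I
## PROOF OF PROPOSITION 2

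Consider the Laurent polynomials $\eta=(1+z^{-1})/2$, $\eta^*=(1+z)/2$ and $c=\eta\eta^*$. They satisfy $\eta+\eta^*=2c$. For $z=e^{j2\pi x}$, we have

$$\operatorname{Re}\eta=|\eta|^2=c=\cos^2\pi x.\tag{18}$$

We shall prove that

$$\theta_t(\omega,x)=p(c)+q(c)\,\eta\tag{19}$$

where $p$ and $q$ are power series with summable coefficients, those of $p$ being positive and those of $q$ nonnegative. This suffices. Indeed, if $\theta_u=\tilde p+\tilde q\eta$ is the corresponding decomposition, then (18) gives

$$\operatorname{Re}\{\theta_t\overline{\theta_u}\}=p\tilde p+c\,(p\tilde q+q\tilde p+q\tilde q)$$

which has the form (10).

We first truncate (8) after $M$ factors. Set $F_{M+1}=1$ and

$$F_n(z)=(1+r_nz^{-1})\,F_{n+1}(z^{-1}),\qquad n=M,\dots,1.$$

Then $K_t(\omega)F_1\to\theta_t$ as $M\to\infty$. We construct polynomials $p_n$ and $q_n$ with $F_n=p_n(c)+q_n(c)\eta$, starting from $p_{M+1}=1$ and $q_{M+1}=0$. The substitution $z\to z^{-1}$ fixes $c$ and exchanges $\eta$ with $\eta^*$, so

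$$F_n=\big((1-r_n)+2r_n\eta\big)\big(p_{n+1}+q_{n+1}\eta^*\big).$$

Using $\eta\eta^*=c$ and $\eta^*=2c-\eta$, we may take

$$p_n=(1-r_n)p_{n+1}+2c\,q_{n+1}\tag{20}$$

$$q_n=2r_np_{n+1}-(1-r_n)q_{n+1}.\tag{21}$$

The negative sign in (21) disappears after one more step. For $n\le M-1$, substituting (20) and (21) at index $n+1$ gives

$$q_n=2(r_n-r_{n+1})\,p_{n+2}+\big[4r_nc+(1-r_n)(1-r_{n+1})\big]q_{n+2}.\tag{22}$$

We have $q_M=2r_M$ and $1>r_n>r_{n+1}>0$. Downward induction with (20) and (22) thus shows that all $p_n$ and $q_n$ have nonnegative coefficients.

Next, we bound these coefficients independently of $M$. At $z=1/3$ we have $\eta=2$ and $c=4/3$, so

$$p_1(4/3)+2q_1(4/3)=F_1(1/3)\le\prod_{n\ge1}(1+3r_n)=:C_0<\infty.$$

The coefficients of $c^m$ in $p_1$ and $q_1$ are therefore at most $C_0(3/4)^m$.

For a lower bound, (20) gives $p_n(0)\ge\delta:=\prod_{l\ge1}(1-r_l)>0$. When $n+2\le M$, equations (20) and (22) show that

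$$p_n-4(r_{n+1}-r_{n+2})\,c\,p_{n+3}$$

has nonnegative coefficients. Hence, for $M\ge3m$, the coefficient of $c^m$ in $p_1$ is at least

$$\delta\prod_{l=1}^m4(r_{3l-1}-r_{3l})>0.$$

Finally, let $M\to\infty$ along a subsequence on which every coefficient of $p_1$ and $q_1$ converges. By the upper bound, the convergence is uniform for $0\le c\le1$ and the limiting coefficients are summable. By the lower bound, those of $p_1$ remain positive. Multiplication by $K_t(\omega)$ gives (19). ∎

## APPENDIX II
## PROOF OF PROPOSITION 3

Fix $\alpha$ and define

$$W_\beta(t)=\sum_{\boldsymbol k\in\mathcal K_{\alpha\beta}}e^{-tQ(\boldsymbol\omega+2\pi\boldsymbol k)},\qquad\rho(t)=\frac{W_1(t)}{W_0(t)}.$$

By (1),

$$A_{\alpha\beta}=\int W_\beta(t)\,d\mu(t),\qquad B_{\alpha\beta}=\iint W_\beta(t+u)\,d\mu(t)d\mu(u).\tag{23}$$

These numbers are positive and finite.

Both $W_0+W_1$ and $W_0-W_1$ factor over the coordinates, and their factors agree outside $J$. Evaluating (8) at $z=\pm1$, we obtain

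$$\frac{1-\rho(t)}{1+\rho(t)}=\prod_{i\in J}\frac{\theta_{\kappa_it}(\omega_i,1/2)}{\theta_{\kappa_it}(\omega_i,0)}=\prod_{n\ge1}\frac{1-e^{-\xi_nt}}{1+e^{-\xi_nt}}.\tag{24}$$

Here the numbers $\xi_n>0$ enumerate the exponents supplied by (9) for all $i\in J$, and they do not depend on $t$. The product lies in $(0,1)$ and increases with $t$. Thus $\rho$ is decreasing and $0<\rho<1$, which already gives $A_{\alpha1}<A_{\alpha0}$.

We next show that

$$\rho(t+u)\le\rho(t)\rho(u).\tag{25}$$

For $a,b\in[0,1]$, let $a\oplus b=(a+b)/(1+ab)$. This operation is nondecreasing in each argument, and the map $a\mapsto(1-a)/(1+a)$ turns it into multiplication. By (24), $\rho(t)$ is the limit of

$$\rho_N(t)=e^{-\xi_1t}\oplus\dots\oplus e^{-\xi_Nt}.$$

For $a,b,a',b'\in[0,1]$, we have

$$(aa')\oplus(bb')\le(a\oplus b)(a'\oplus b').\tag{26}$$

This is a special case of Griffiths' inequality for Ising ferromagnets [20]. It also follows directly from the identity

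$$\begin{aligned}&(a+b)(a'+b')(1+aa'bb')-(aa'+bb')(1+ab)(1+a'b')\\&\qquad=ab'(1-b^2)(1-a'^2)+a'b(1-a^2)(1-b'^2).\end{aligned}$$

The function $\rho_1$ satisfies (25) with equality. If $\rho_{N-1}$ satisfies (25), then monotonicity and (26) give

$$\rho_N(t+u)\le\big(\rho_{N-1}(t)\rho_{N-1}(u)\big)\oplus\big(e^{-\xi_Nt}e^{-\xi_Nu}\big)\le\rho_N(t)\rho_N(u).$$

Letting $N\to\infty$ proves (25).

Now let $t$ and $u$ be independent random variables with law $W_0\,d\mu/A_{\alpha0}$, and set

$$\Phi(t,u)=\frac{W_0(t+u)}{W_0(t)W_0(u)}\in(0,1].$$

Since $W_0$ is a sum of exponentials, $\log W_0$ is convex. Hence $\Phi$ is nondecreasing in each variable. From (23),

$$E\{\Phi\}=V_{\alpha0},\qquad E\{\rho(t)\}=\frac{A_{\alpha1}}{A_{\alpha0}},\qquad E\{\Phi(t,u)\rho(t+u)\}=\frac{B_{\alpha1}}{A_{\alpha0}^2}.$$

Chebyshev's inequality states that a bounded nondecreasing function and a bounded nonincreasing function of the same random variable have nonpositive covariance. We use (25) and then apply this inequality, first in $t$ and then in $u$:

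$$\frac{B_{\alpha1}}{A_{\alpha0}^2}\le E\{\Phi(t,u)\rho(t)\rho(u)\}\le E\{\Phi\}\,\big(E\{\rho(t)\}\big)^2=V_{\alpha0}\frac{A_{\alpha1}^2}{A_{\alpha0}^2}.$$

This is the inequality $V_{\alpha1}\le V_{\alpha0}$. ∎
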